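# Evaluating Exploration Gates from Their Own Logs: Viewer Order as a Natural Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Cold-start systems pass each new video through a gate, which escalates or withdraws it according to early viewer response. A change to the gate pays off slowly, through creator supply and the shared corpus, so short experiments miss much of its value. Old logs contain the slow outcomes, but a deterministic gate never tries the other decision.

We show that the order in which viewers arrive supplies the missing randomization. We assume that a video's responses are i.i.d. from an unknown, video-specific law, and that later events depend on those responses but not on their order. Shuffling logged responses and replaying two gates then gives an exact change of measure between them, apart from an identified residual mass. Hidden quality, corpus turnover and creator memory are unrestricted.

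Our main inequality shows that this randomization is strong. Suppose exposure tiers grow geometrically and response variance is bounded below. The long-run effect on a bounded video-level outcome of lowering the thresholds by a bounded number of standard errors is then estimable at rate $N^{-1/2}$, up to a term exponentially small in tier size. Raising a threshold also requires views that are delivered but unread at decision time. We find exact minimax exponents for larger changes to a two-tier gate and for the identified part of a creator's lifetime value. Finally, for independently evolving creators and best-match ranking, a viewer-side test on today's corpus measures the new gate's corpus value net of displacement, up to the requests won by residual creators.

## 1 Introduction

A short-video platform gives each upload a small audience, reads the response, and decides whether to supply a larger one. The thresholds behind these decisions determine which videos join the corpus and which creators are encouraged to post again.

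These thresholds are hard to evaluate. Shen, Yan, Li and Zhu [1] find that exploration increases posting per creator by 8.55% over eight months. They also show that corpus effects appear only as the corpus turns over, and that extra traffic shortens the horizon for estimating them only as $N^{-1/5}$. Their three-week isolated experiment cannot sign the eventual corpus effect. Their test of new promotion thresholds leaves long-run value open, and they note that the gate's cost to creators has not been measured. They recommend estimating slow quantities offline.

The natural offline source is the production log, where slow outcomes have already matured. But suppose production requires 20 likes in the first 200 views, and we wish to evaluate a bar of 15. No video with 15 to 19 early likes was ever escalated. Standard off-policy evaluation has no data on exactly the videos that the change affects.

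Now consider a video with 170 likes after 2,000 views. It passed because, say, 21 of those likes came early. The same viewers in another order would have produced 17 early likes. If the creator and the organic ranker react to the totals, this video shows what escalating the 17-like video would have achieved. The frequency of such orders can be counted without knowing the video's quality.

We develop this observation under two assumptions, i.i.d. responses within a video and order-free consequences (§3.2). There are three contributions.

1. **Identification.** A ratio of two permutation counts converts production outcomes into outcomes under any other gate with the same exit sizes. The only gap is an identified residual mass, and the resulting bounds are sharp (Theorem 1). In the example, that mass is below $4\times10^{-12}$ per video for every distribution of quality.
2. **Strength and reach.** A distribution-free inequality controls these weights for threshold gates with geometric tiers and response variance bounded below (Theorem 2). It gives root-$N$ estimation up to an exponentially small term, and the exact minimax exponent for two tiers (Theorem 3).
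3. **Supply and corpus.** For creators with arbitrary hidden memory and loop gain below one, we determine the minimax exponent for the identified part of lifetime value (Theorem 4). With independent creators and best-match ranking, a viewer-side test accounts for displacement without isolating a submarket (Theorem 5).

The horizon bounds of [1] concern experiments that start today, and they remain valid. Our results use randomization that has already occurred.

## 2 Related Work

**Long-Run Value of Exploration.** Tiered exposure with performance gates is used in industrial cold-start systems [1, 2]. Su et al. [3] measure corpus effects by co-diversion and random thinning, and Shen et al. [4] quantify the cost of isolation. Surrogate indices [5] also draw slow outcomes from history, but they take the short-run effect from an experiment.

**Deterministic Assignment.** Discontinuity methods identify effects at an algorithm's decision boundary [6]. The closest work is by Eckles, Ignatiadis, Wager and Wu [7], who treat noise in a running variable as randomization. They assume a known noise law and outcomes independent of the noise given a latent type. With binomial noise they obtain partial identification. Rokkanen [8] extrapolates from a cutoff using auxiliary measurements of a latent factor.

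We instead use responses that the gate had not read when it decided. The response law may be unknown and outcomes may depend on realized responses, but they must not depend on order. The two sets of assumptions are not nested.

**Counting Paths and Replaying Algorithms.** Ratios of path counts under sequential stopping go back to Girshick, Mosteller and Savage [9], who used them for unbiased binomial estimation. Conditioning importance weights on a summary is also established [10, 11], and Saito and Joachims [11] observe that a summary can have overlap when actions do not. Theorem 1 combines these ideas. Its useful feature is that the density ratio is known although both densities depend on hidden quality. Athey, Imbens and Ji [12] estimate inverse propensities by replaying a stochastic algorithm until the observed choice recurs. Proposition 1 applies that device to shuffled inputs. We know of no earlier counterpart to Theorem 2.

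**Adjacent Tools.** Clipping and two-point bounds are standard in off-policy evaluation [13], and Hu and Wager [14] derive polynomial rates under hidden state. The exponent in Theorem 4 solves the Kesten–Goldie equation for random products [15]. Theorem 5 uses signed Poisson extrapolation in the manner of Good and Toulmin [16].

## 3 The Gate and Its Ecosystem

### 3.1 Staged Exploration

A video draws responses $X_1,X_2,\ldots\in[0,1]$, such as likes or watch fractions. Write $S_n=X_1+\dots+X_n$. A *gate* $\tau$ chooses the number of delivered views from $n_1<\dots<n_J$, and the event $\{\tau=n\}$ depends only on the first $n$ responses. We compare the production gate $\tau$ with a candidate $\tau'$ that has the same exit sizes.

**Definition 1 (Threshold gate).** Fix checkpoints $0=c_0<c_1<\dots<c_J$ and *lags* $\ell_j\ge0$, with $\ell_J=0$ and $n_j=c_j+\ell_j$. Given bars $k_1,\dots,k_{J-1}$, the gate stops at $n_m$, where $m$ is the first $j<J$ with $S_{c_j}<k_j$. If there is no such $j$, then $m=J$.

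The lag counts views that are delivered but unread when the decision is made. It may be zero.

### 3.2 A Model with Hidden State

**Histories.** A creator makes $L\ge1$ submissions, with $L$ almost surely finite under both gates. Before submission $i$ is shown, it has a hidden state $H_i$. This state includes a response law $F_i$ and may also include the video's longevity and the creator's motivation.

The submission's *record* $Z_i$ is the multiset of its delivered responses. A final outcome $Y\ge0$ may count posts, lifetime organic consumption, or both. The log contains $Y$ and the ordered responses.

**Assumption 1 (Random arrival).** Given $H_i$ and everything earlier, the responses to submission $i$ are i.i.d. from $F_i$.

**Assumption 2 (Order-free consequences).** The law of $H_1$ does not depend on the gate. The conditional laws of the decision to post again, of the next hidden state, and of $Y$ depend on the past only through hidden states and records. They do not otherwise depend on the gate.

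Both assumptions hold throughout. They allow creators to react to views and likes in any way and with any memory. They also allow quality to confound exposure and outcomes arbitrarily. The environment outside the creator is held fixed, as organic reach is in the baseline model of [1].

We write $P,E$ for production and $P',E'$ for the candidate. A subscript $F$ refers to one video with response law $F$. The target is $V'=E'Y$.

## 4 Identification and Measurability

### 4.1 What the Logs Identify

For a record $z$ of size $n$, let $\Pi(z)$ be the fraction of its $n!$ orderings on which $\tau$ stops at exactly $n$. Define $\Pi'(z)$ in the same way for $\tau'$. Call $z$ *reachable* if $\Pi(z)>0$, and set

$$
w(z)=\frac{\Pi'(z)}{\Pi(z)},\qquad W=\prod_{i=1}^{L}w(Z_i).
$$

Production records are almost surely reachable, and the weights contain no unknown quantity.

**Theorem 1 (Order randomization).** For any two gates,

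$$
E'[Y;\ \text{all records reachable}]=E[WY].
$$

In particular, the candidate produces an unreachable record with probability $1-EW$. For $Y\in[0,1]$, the values of $V'$ consistent with the law of the logs are exactly

$$
\bigl[\,E[WY],\ \ E[WY]+1-EW\,\bigr].
$$

*Proof sketch.* The probability of a record is a factor determined by $F$ times the factor $\Pi$ determined by the gate. The first factor cancels between gates, as does every other transition (Appendix A.1).

For $Y\in[0,1]$ and any cap $M$, it follows that

$$
E[(W\wedge M)Y]\ \le\ V'\ \le\ 1-E[(W\wedge M)(1-Y)].
$$

Lower confidence bounds for these two bounded means give a valid interval for $V'$. Validity requires no overlap condition.

The weights can be estimated with black-box access to the gates.

**Proposition 1 (Shuffle and replay).** Shuffle $z$ repeatedly until $\tau$ first stops at $|z|$. Count the shuffles, including the last, on which $\tau'$ stops at $|z|$. The count has mean $w(z)$. Averaged over production records, the expected number of shuffles is at most $J$.

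**Remark 1 (A specification test).** Given the records and $Y$, each logged order is uniform among the orders on which $\tau$ stops at the logged size. This gives exact permutation tests for audience drift and order effects. Such tests can refute the assumptions but cannot confirm them for orders that never occur.

### 4.2 How Much Overlap the Order Provides

Theorem 1 is useful only if little mass is unreachable and the weights are moderate. Say that the gates have *$(\kappa,\Gamma,\beta)$-overlap at $F$* if some function $0\le u_F\le w$, jointly measurable in $F$ and the record, satisfies

$$
E_Fu_F\ge1-\beta,\qquad E_Fu_F^{\kappa}\le\Gamma .
$$

Take two threshold gates with common checkpoints and lags. Suppose the tiers grow geometrically, in the sense that for some integer $r\ge1$,

$$
c_m-c_{m-1}\ge r\,(c_{m-1}+\ell_m)\qquad(1\le m\le J).\tag{1}
$$

Let $I$ be the set of changed bars. For $j\in I$, put

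$$
d_j=|k_j-k_j'|,\qquad \bar d_j=(\sqrt{d_j}+1)^2,\qquad
b_j=\begin{cases}c_j-c_{j-1}&\text{if the bar is lowered},\\ \ell_j&\text{if it is raised.}\end{cases}
$$

**Theorem 2 (Overlap from order).** Assume (1). Fix $\sigma>0$ and $\varepsilon\in(0,1)$, let $v=\sigma^2r/(r+1)$, and suppose $\bar d_j\le\varepsilon(1-\varepsilon)b_jv$ for all $j\in I$. Define

$$
\mathcal E=\frac1{(1-\varepsilon)^3}\sum_{j\in I}\frac{\bar d_j^{\,2}}{b_jv},\qquad
\beta_0=J\sum_{j\in I}e^{-\varepsilon^2b_jv/2},\qquad
\Gamma_\kappa=J\,2^{\kappa|I|}e^{\kappa(\kappa-1)\mathcal E/2}.
$$

At every $F$ on $[0,1]$ with variance at least $\sigma^2$:

(i) the gates have $(\kappa,\Gamma_\kappa,\beta_0)$-overlap for each $\kappa\in(1,3]$;

(ii) they have $\bigl(2,\ 1+2p+\sqrt{p\Gamma_3},\ \beta_0\bigr)$-overlap, where $p=\sum_{j\in I}(d_j+2)/(\sigma\sqrt{c_j})$.

*Proof sketch.* Randomly swap good late responses into early positions. This preserves the record and turns a pass under the lower bar into a pass under the higher one. If the swap probability is proportional to the gain, the rearranged sample has an explicit density close to one. For a raised bar, swap good responses into the unread positions (Appendix A.2).

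The lag is needed in that direction. If $\ell_j=0$, a video withdrawn at tier $j$ with $S_{c_j}\ge k_j$ has an unreachable record. By Theorem 1, the logs say nothing about its outcome.

We first apply Theorem 2 to a single gating decision, so $L=1$. The outcome $Y\in[0,1]$ may be measured arbitrarily long afterward. The data are $N$ i.i.d. videos, and *error* means root mean squared error.

**Theorem 3 (Rate and reach).**

(i) Suppose the conditions of Theorem 2 hold and every video has response variance at least $\sigma^2$. For $\kappa\in(1,2]$, the sample mean of $\min\{wY,(N\Gamma_\kappa)^{1/\kappa}\}$ estimates $V'$ with error at most

$$
\sqrt3\,\bigl(\beta_0+\Gamma_\kappa^{1/\kappa}N^{1/\kappa-1}\bigr).
$$

(ii) Let $J=2$ and $k_1=c_1/2$. Fix $r$, $\sigma\in(0,\tfrac12)$ and $a>0$. Consider either

- a lowered bar, with $(c_1,\ell_1,c_2)=(b,\,0,\,(r+1)b)$, or
- a raised bar, with $(c_1,\ell_1,c_2)=(rb,\,b,\,(r+2)rb)$.

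Let $N\to\infty$ with $\log N=o(b)$ and $d_1^2=2abv\log N$. For $a<1$, the minimax error over all models with response variance at least $\sigma^2$ is $N^{-\psi(a)+o(1)}$, where

$$
\psi(a)=\begin{cases}\tfrac12-a,&a\le\tfrac14,\\[2pt](1-\sqrt a)^2,&\tfrac14\le a<1.\end{cases}
$$

For $a\ge1$, it stays bounded away from zero.

The proof is in Appendix A.3. To read part (i), fix $J$, $r$, $\sigma$ and $h$, and move each bar by at most $h\sigma\sqrt{b_j}$. For large blocks the error is

$$
O(N^{-1/2})+e^{-\Omega(\min_jb_j)}.
$$

Neither corpus turnover nor smoothness of the outcome enters this bound. Part (ii) locates the limit of every method. The logs reach $\sqrt{2\frac r{r+1}\log N}$ standard errors from the production bar, where a standard error is $\sigma\sqrt b$.

### 4.3 What the Supply Loop Costs

A new gate also applies to the posts that it induces. Suppose that after every submission, whatever the history, the creator posts again with probability at most $\mathcal R\in(0,1)$. This is the loop gain of [1] when each post has at most one successor, and $A=1/(1-\mathcal R)$ is the corresponding multiplier.

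Let $0\le Y\le L$ be the creator's lifetime value. At a fixed entry rate, steady-state value per period is proportional to $V'$. We observe $N$ i.i.d. complete creator histories.

**Theorem 4 (Loop gain and measurability).**

(i) Suppose the gates have $(\kappa,\Gamma,\beta)$-overlap at every response law that can occur, with $\kappa\in(1,2]$ and $\mathcal R\Gamma<1$. Put $G=2\Gamma/(1-\mathcal R\Gamma)^3$. The sample mean of $\min\{WY,(NG)^{1/\kappa}\}$ estimates $V'$ with error at most

$$
\sqrt3\,\bigl(2\beta A^2+G^{1/\kappa}N^{1/\kappa-1}\bigr).
$$

(ii) Fix the gates and a family $\mathcal F$ of response laws, with $E_Fw>0$ for some $F\in\mathcal F$. Let

$$
\kappa^*=\sup\Bigl\{\kappa\in[1,2]:\ \mathcal R\sup_{F\in\mathcal F}E_Fw^\kappa<1\Bigr\}.
$$

Over all models with response laws in $\mathcal F$ and loop gain at most $\mathcal R$, the minimax error for the identified part $E[WY]$ is $N^{-(1-1/\kappa^*)+o(1)}$.

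*Proof sketch.* Each further post multiplies the $\kappa$th moment of the weight by at most $\mathcal R\Gamma$. When this factor reaches one, histories too rare to be logged carry enough of the candidate's value to set the rate (Appendix A.4).

In Theorem 2(ii), the second-moment bound tends to one as $h\to0$ and the blocks grow. Every $\mathcal R<1$ therefore admits small threshold changes whose value, including all induced posts, is estimable at the root-$N$ rate up to a term of order $\beta_0A^2$.

### 4.4 What a Viewer-Side Test Adds

Summing consumption over videos gives a gross value, since additional videos displace existing ones. The same weights yield a net value in a best-match model similar to that of [4].

**Corpus.** Creators enter as a Poisson process and evolve independently, so displacement does not feed back on posting. Cut each history at today's date, counting videos whose fixed-length exploration window has closed. The histories $\xi$ then form a Poisson process. Its intensity is a finite measure $\mu$ under production, and would be $\mu'$ had the candidate been used throughout.

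**Requests.** A request $q$ is drawn independently of the corpus. Each creator's best video has a score $s_q(\xi)$ and a yield $y_q(\xi)\in[0,1]$, determined by $q$ and that creator's hidden states and records. Scores have no atoms, and the highest score is served. Let $U(\nu)$ be the mean yield per request under intensity $\nu$.

**Test.** For each request, rank today's creators by score and set

$$
a_t=W_{(t)}\prod_{l<t}\bigl(1-W_{(l)}\bigr).
$$

Serve rank $t$ with probability $|a_t|/\|a\|_1$. Report its yield times $\|a\|_1\operatorname{sign}(a_t)$, or zero if $a=0$. Let $\hat U$ be the average report over $n$ i.i.d. requests.

**Theorem 5 (Net corpus value).** In this model:

(i) $E\hat U=U(W\mu)$. This differs from $U(\mu')$ by at most the probability that, under the candidate, a creator with an unreachable record wins the request.

(ii) Suppose that for every $q$, the conditional $\mu$-mean of $(1-W)^2$ given $s_q$ is at most $\gamma<1$. Put $m_q(\xi)=\mu\{s_q>s_q(\xi)\}$, $C=2/(1-\sqrt\gamma)$ and $\alpha=\sup_\xi E_q\,e^{-(1-\gamma)m_q(\xi)/2}$. Then

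$$
\operatorname{Var}\hat U\le\frac{C^2}{n}+\frac{8(1+C)^2}{1-\gamma}\,\alpha .
$$

The proof is in Appendix A.5. The quantity $\alpha$ is small when no creator ranks near the top for a large share of requests. The test needs no waiting period, because today's corpus already contains videos of every age.

**Table 1. Targets and the data that reach them, under the conditions of each result.**

| Target | Data | Result |
|---|---|---|
| Nearby lower bar, one decision | Matured logs | $N^{-1/2}$ plus an exponentially small term |
| Nearby higher bar, one decision | Matured logs with a large lag | The same |
| Higher bar, no lag | Matured logs | Newly withdrawn videos unidentified |
| Identified part of lifetime value | Complete creator histories | $N^{-(1-1/\kappa^*)+o(1)}$ |
| Net value of the reachable corpus | Logs and a viewer-side test | Variance $O(1/n+\alpha)$ |

## 5 Discussion

**Implications for Practice.**

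1. **Keep ordered responses.** Records determine the weights, and orders allow the assumptions to be tested.
2. **Log the unread views.** Responses that arrive after a withdrawal decision are what make stricter gates evaluable.
3. **Use experiments for distant changes.** Reducing every video to a minimal floor, as in the creator ablation of [1], withdraws videos far above the bar. The logs cannot replace that experiment.

**Limitations.** We have not applied the method to platform data. Assumption 1 fails if the audience changes systematically between tiers. Assumption 2 fails if creators or rankers react to early momentum beyond the final record, or if creators react to the rule itself. Slow outcomes must have matured, and estimates describe the logged environment. Theorems 4 and 5 exclude feedback from aggregate congestion to posting, so they do not give the full-rollout equilibrium when that feedback matters.

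## 6 Conclusion

A deterministic gate acts on a random ordering of viewers. When responses are i.i.d. and later events ignore their order, that ordering serves as an experiment on nearby gates. Its weights are known, its strength can be bounded using only response variance, and its reach is exactly characterized for two tiers. Under these assumptions, a platform can evaluate the slow consequences of a nearby gate from outcomes that it has already observed.

---

**Appendix roadmap.** Appendix A proves the results in the order of §4. Appendix B works through the introductory example.

## A Supporting Lemmas and Proofs

### A.1 The change of measure

Let $\nu_F$ be the measure on records whose restriction to size $n_j$ is the law of the multiset of $n_j$ i.i.d. draws from $F$. Its total mass is $J$. For $f\ge0$ and $n=n_j$,

$$
E_F[f(Z);\tau=n]=E\bigl[f(\{X_1,\dots,X_n\})\,\mathbf 1\{\tau(X)=n\}\bigr].
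$$

Permuting the first $n$ coordinates changes neither their law nor the value of $f$. Averaging over permutations therefore replaces the indicator by $\Pi$. The record laws are thus

$$
P_F=\Pi\,\nu_F,\qquad P'_F=\Pi'\nu_F=w\,P_F+\Pi'\mathbf 1\{\Pi=0\}\,\nu_F.\tag{2}
$$

**Proof of Theorem 1.** On $\{L=k\}$, the law of $(H_1,Z_1,\dots,H_k,Z_k,Y)$ is a composition of transition kernels. By Assumption 2, only the $k$ record kernels depend on the gate. By (2), restricting each $P'_{F_i}$ to reachable records gives $wP_{F_i}$. Multiplying and summing over $k$ proves the identity.

Taking $Y=1$ gives the unreachable probability, and the interval follows. For sharpness, redefine $Y$ to be Bernoulli$(t)$ on histories that contain an unreachable record. Production never generates these histories, so the law of the logs is unchanged. The target becomes $E[WY]+t(1-EW)$, for any $t\in[0,1]$. ∎

**Proof of Proposition 1.** The number of shuffles is geometric with mean $1/\Pi(z)$. By Wald's identity, the count has mean $\Pi'(z)/\Pi(z)$. By (2), $E_F[1/\Pi]=\nu_F\{\Pi>0\}\le J$. ∎

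### A.2 The overlap inequality

**Lemma 1 (Transfer).** Let $X$ have i.i.d. coordinates from a law $F$ on $[0,1]$ with variance $\sigma_F^2\ge\sigma^2$. Take $b$ disjoint groups of positions, each with one *receiver* and $r$ *donors*. Let $d>0$ satisfy $\bar d:=(\sqrt d+1)^2\le\varepsilon(1-\varepsilon)bv$. There are a set $\mathcal G$ of inputs and a random rearrangement $T$ within groups such that:

(a) $T$ never lowers the receivers' total, and for each $x\in\mathcal G$ it raises that total by at least $d$ with probability at least $\frac12$;

(b) $P(X\notin\mathcal G)\le e^{-\varepsilon^2bv/2}$;

(c) $TX$ has a density $\rho$ with respect to the law of $X$, and for $\kappa\in[1,3]$,

$$
E\rho^\kappa\le\exp\Bigl(\frac{\kappa(\kappa-1)}2\cdot\frac{\bar d^{\,2}}{(1-\varepsilon)^3bv}\Bigr).
$$

*Proof.* Put $v_F=\sigma_F^2r/(r+1)\ge v$ and $\lambda=\bar d/((1-\varepsilon)bv_F)\le\varepsilon$. Consider a group with receiver value $x_0$ and donor values $x_1,\dots,x_r$. Swap $x_0$ with $x_i$ with probability $\lambda(x_i-x_0)_+/(r+1)$. These choices are mutually exclusive, and with the remaining probability nothing moves. Groups act independently.

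*Parts (a) and (b).* The receiver's gain lies in $[0,1]$. Given $x$, its mean is $\lambda Q$, where

$$
Q=\frac1{r+1}\sum_{i=1}^r(x_i-x_0)_+^2\in[0,1].
$$

By symmetry $E(X_i-X_0)_+^2=\sigma_F^2$, so $EQ=v_F$. Let $\mathcal G$ be the set where the $b$ values of $Q$ sum to at least $(1-\varepsilon)bv_F$. The multiplicative Chernoff bound gives (b).

For $x\in\mathcal G$, the total gain has mean $g\ge\bar d$ and variance at most $g$. By Cantelli's inequality it exceeds $g-\sqrt g$ with probability at least $\frac12$. Since $g\ge\bar d\ge1$, we have $g-\sqrt g\ge\bar d-\sqrt{\bar d}=d+\sqrt d$. This proves (a).

*Part (c).* In one group, let $X^{(i)}$ be $X$ with coordinates $0$ and $i$ exchanged. For bounded $f$, exchangeability gives

$$
\begin{aligned}
Ef(TX)&=Ef(X)+\frac\lambda{r+1}\sum_iE\bigl[(X_i-X_0)_+\,(f(X^{(i)})-f(X))\bigr]\\
&=Ef(X)+\frac\lambda{r+1}\sum_iE\bigl[\bigl((X_0-X_i)_+-(X_i-X_0)_+\bigr)f(X)\bigr]\\
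&=E\bigl[(1+\lambda(X_0-\bar X))f(X)\bigr],
\end{aligned}
$$

where $\bar X$ is the group mean. The variable $X_0-\bar X$ has mean zero, variance $v_F$ and absolute value at most one.

For $|t|\le\varepsilon$ and $\kappa\in[1,3]$, we have $(1+t)^{\kappa-2}\le1/(1-\varepsilon)$. Taylor's theorem then gives

$$
(1+t)^\kappa\le1+\kappa t+\frac{\kappa(\kappa-1)}{2(1-\varepsilon)}\,t^2 .
$$

Taking expectations and multiplying over groups bounds $E\rho^\kappa$ by $\exp\bigl(\kappa(\kappa-1)b\lambda^2v_F/(2(1-\varepsilon))\bigr)$. Substitute $\lambda$ and use $v_F\ge v$. ∎

**Proof of Theorem 2.** Fix $F$ and an exit tier $m$. Apply the following transfers independently.

- For each lowered bar $j<m$, use the receivers in $(c_{j-1},c_j]$ and $d=d_j$.
- If bar $m$ is raised, use the receivers in $(c_m,n_m]$ and $d=d_m$.

Choose all donors to be distinct positions in $(c_{m-1},c_m]$. There are at most $c_{m-1}+\ell_m$ receivers, so (1) provides enough donors.

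Let $T_m$ be the combined rearrangement, $\mathcal G_m$ the intersection of the good sets, and $\rho_m$ the product of the densities. The groups are disjoint, so $E\rho_m^\kappa\le e^{\kappa(\kappa-1)\mathcal E/2}$. Also, $T_m$ preserves the multiset of the first $n_m$ responses.

A transfer of the first kind adds its gain to $S_{c_j},\dots,S_{c_{m-1}}$ and leaves the other checkpoint sums unchanged. A transfer of the second kind subtracts its gain from $S_{c_m}$ alone.

Suppose $x\in\mathcal G_m$ and $\tau'(x)=n_m$. With probability at least $2^{-|I|}$, every gain reaches its target. In that case $T_mx$ clears every production bar before $m$ and, if $m<J$, misses bar $m$. Hence $\tau(T_mx)=n_m$.

For a record $z$ of size $n_m$, let $\tilde\Pi(z)\le\Pi'(z)$ be the fraction of its orderings that lie in $\mathcal G_m$ and have $\tau'=n_m$. For every $f\ge0$ on records of this size,

$$
\int f\,\tilde\Pi\,d\nu_F\ \le\ 2^{|I|}E\bigl[f;\ \tau(T_mX)=n_m\bigr]\ =\ 2^{|I|}E\bigl[f\rho_m;\ \tau(X)=n_m\bigr].\tag{3}
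$$

Taking $f=\mathbf 1\{\Pi=0\}$ shows that $\tilde\Pi$ vanishes almost everywhere on unreachable records. Set $u_F=\tilde\Pi/\Pi\le w$ on reachable records and $u_F=0$ elsewhere. This function is bounded, and depends measurably on $F$ through $\sigma_F^2$. By Lemma 1(b),

$$
E_Fu_F=\sum_mP(\tau'(X)=n_m,\ X\in\mathcal G_m)\ge1-\beta_0 .
$$

Now take $f=u_F^{\kappa-1}$ in (3). The left side is $E_F[u_F^\kappa;\tau=n_m]$. Hölder's inequality on the right gives

$$
E_F[u_F^\kappa;\tau=n_m]\le2^{\kappa|I|}E\rho_m^\kappa .
$$

Summing over $m$ proves (i).

For (ii), write $u_F=u_0+u_1$, where $u_0$ counts the orderings on which $\tau$ also stops at $n_m$. Then $u_0\le1$ and $E_Fu_1\le P(\tau(X)\ne\tau'(X))$.

The gates disagree only if some $S_{c_j}$ lies between $k_j$ and $k_j'$. Since $E|X_1-EX_1|^3\le\sigma_F^2$, the Berry–Esseen theorem (with constant one) puts the distribution function of $S_{c_j}$ within $1/(\sigma\sqrt{c_j})$ of its normal approximation. Hence $E_Fu_1\le p$. By Cauchy–Schwarz, $E_Fu_1^2\le\sqrt{p\Gamma_3}$. Therefore

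$$
E_Fu_F^2\le E_F(1+u_1)^2\le1+2p+\sqrt{p\Gamma_3}.\qquad∎
$$

### A.3 Estimation and its limit

**Lemma 2 (Clipping).** Let $0\le B_0\le B$ be random variables with $EB\le V\le EB_0+\Delta$ and $EB_0^\kappa\le G$, where $\kappa\in(1,2]$. Put $M=(NG)^{1/\kappa}$. The mean of $N$ independent copies of $B\wedge M$ estimates $V$ with error at most $\sqrt3(\Delta+M/N)$.

*Proof.* The bias satisfies

$$
0\le V-E(B\wedge M)\le\Delta+E(B_0-M)_+\le\Delta+GM^{1-\kappa}=\Delta+M/N.
$$

Next, $B\wedge M\le B_0\wedge M+(B-B_0)\wedge M$ and $E(B-B_0)\le\Delta$. Thus $E(B\wedge M)^2\le2GM^{2-\kappa}+2M\Delta$. The variance of the sample mean is at most $2(M/N)^2+2(M/N)\Delta$. Add the squared bias. ∎

**Lemma 3 (Two points).** Fix every part of the model except the law of $Y$. Let $\mathcal A$ be an event determined by the records. For every estimator of $V'$, some binary outcome makes its error at least

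$$
0.07\,P'(\mathcal A)\,\min\{1,(NP(\mathcal A))^{-1/2}\}.
$$

For the target $E[WY]$, the same holds with $E[W;\mathcal A]$ in place of $P'(\mathcal A)$.

*Proof.* Let $\eta$ be one quarter of the displayed minimum. Set $Y=0$ off $\mathcal A$, and let $Y$ be Bernoulli$(\frac12\pm\eta)$ on $\mathcal A$. The Kullback–Leibler divergence between the two laws of the logs is at most $16\eta^2NP(\mathcal A)\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

The targets differ by $2\eta P'(\mathcal A)$, or by $2\eta E[W;\mathcal A]$. Under one of the two laws, the mean absolute error is at least $(1-2^{-1/2})/2$ times that gap. ∎

**Proof of Theorem 3.** For (i), apply Lemma 2 with $B=wY$ and $B_0=u_FY$. By (2), $P'_F-u_FP_F$ is a nonnegative measure of mass at most $\beta_0$. We may therefore take $\Delta=\beta_0$ and $G=\Gamma_\kappa$.

*Upper bound in (ii).* Here $d_1\to\infty$ and $d_1=o(b)$, so Theorem 2 eventually applies for each fixed $\varepsilon$. It gives $\mathcal E=(1+o(1))(1-\varepsilon)^{-3}\,2a\log N$, while $\beta_0$ decays faster than every power of $N$. For $a<1$, use (i) with $\kappa=\min\{2,a^{-1/2}\}$ and let $\varepsilon\downarrow0$. The exponent is $(\kappa-1)a+1/\kappa-1=-\psi(a)$.

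*Lower bound in (ii).* Consider the lowered bar, and put $t=\sqrt{2bv\log N}$. For a constant $x\ge0$, choose $\theta$ so that

$$
k_1'=c_1\theta+xt,\qquad\text{and hence}\qquad k_1=c_1\theta+(x+\sqrt a)\,t .
$$

Let $F$ be uniform on $\{\theta-\sigma,\theta+\sigma\}$. Since $\theta\to\frac12$, this law is eventually supported in $[0,1]$.

Among the first $(r+1)b$ responses, let $D_1$ be the centered sum of the first $c_1$, and $D_2$ the centered sum of the rest. These sums are independent, and their reciprocal variances add to $1/(bv)$. Define

$$
\phi(y)=P(D_1\ge yt,\ D_1+D_2\le0).
$$

Hoeffding's inequality gives $\phi(y)\le P(D_1\ge yt)\,P(D_2\le-yt)\le N^{-y^2}$.

For the reverse bound we use moderate deviations [17, Theorem 3.7.1]. If $\Sigma_n$ is a sum of $n$ independent fair signs, $z_n\to\infty$ and $z_n=o(\sqrt n)$, then for $0<y<y'\le\infty$,

$$
P\bigl(y<\Sigma_n/(z_n\sqrt n)<y'\bigr)=\exp\bigl(-(1+o(1))\,y^2z_n^2/2\bigr).
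$$

Apply this to the independent events $\{yt<D_1<y't\}$ and $\{D_2<-y't\}$, and let $y'\downarrow y$. It follows that $\phi(y)\ge N^{-y^2-o(1)}$ for $y>0$. By the central limit theorem, $\phi(0)$ has a positive limit.

Let $\mathcal A$ be the event that the record has size $(r+1)b$ and mean at most $\theta$. Then $P'(\mathcal A)=\phi(x)$ and $P(\mathcal A)\le N^{-(x+\sqrt a)^2}$. Apply Lemma 3.

- If $a\le\frac14$, take $x=\sqrt a$. The error is at least $N^{-a-o(1)}N^{2a-1/2}$.
- If $\frac14\le a<1$, take $x=1-\sqrt a$. Then $NP(\mathcal A)\le1$, and the error is at least $N^{-(1-\sqrt a)^2-o(1)}$.
- If $a\ge1$, take $x=0$. Then $NP(\mathcal A)\le1$, and the error is at least $0.07\,\phi(0)$.

For the raised bar, choose $k_1'=c_1\theta-xt$. Let $\mathcal A$ require size $(r+1)b$, which now means withdrawal, and mean at least $\theta$. The reciprocal variances again add to $1/(bv)$, so the argument applies to $(-D_1,-D_2)$. The strict inequality at the bar changes none of the estimates. ∎

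### A.4 The supply loop

**Proof of Theorem 4(i).** Put $W_0=\prod_{i\le L}u_{F_i}(Z_i)\le W$. Iterated conditioning gives $E[W_0^\kappa;L=k]\le\Gamma^k\mathcal R^{k-1}$. Therefore

$$
E(W_0Y)^\kappa\le\sum_{k\ge1}k^2\Gamma^k\mathcal R^{k-1}=\frac{\Gamma(1+\mathcal R\Gamma)}{(1-\mathcal R\Gamma)^3}\le G .
$$

Under the candidate, use auxiliary randomness to mark submission $i$ with probability $1-u_{F_i}(Z_i)/w(Z_i)$. Always mark an unreachable record. The argument for Theorem 1 gives $E[W_0Y]=E'[Y;\text{no marks}]$.

Submission $i$ exists with probability at most $\mathcal R^{i-1}$. Given its past and $H_i$, it is marked with probability at most $\beta$. Given the history through its mark, $L$ has mean at most $i-1+A$. Thus

$$
V'-E[W_0Y]\le\beta\sum_{i\ge1}\mathcal R^{i-1}(i-1+A)\le2\beta A^2 .
$$

Apply Lemma 2 with $B=WY$ and $B_0=W_0Y$. ∎

**Proof of Theorem 4(ii).** Every nonzero weight lies between $1/n_J!$ and $n_J!$. Hence $\kappa\mapsto\sup_FE_Fw^\kappa$ is finite, positive, continuous and log-convex on $(0,\infty)$. It is at most one at $\kappa=1$, so $\kappa^*>1$.

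For $1<\kappa<\kappa^*$, the moment calculation in (i) applies with $u_F=w$. Lemma 2 with $B=B_0=WY$ and $\Delta=0$ gives error $O(N^{1/\kappa-1})$. Let $\kappa\uparrow\kappa^*$.

If $\kappa^*=2$, Lemma 3 with the sure event gives a matching lower bound of order $N^{-1/2}$.

If $\kappa^*<2$, fix $\kappa'>\kappa^*$. By log-convexity, some $F\in\mathcal F$ has $\mathcal RE_Fw^{\kappa'}>1$. Hence $\mathcal RE_Fw^\kappa=1$ for some $\kappa\in(1,\kappa')$. Give every post this response law, and let the creator continue independently with probability $\mathcal R$.

The measure $\tilde P=\mathcal Rw^\kappa P_F$ is a probability. The number $g=\tilde E\log w$ is the derivative at $\kappa$ of the convex function $s\mapsto\log E_Fw^s$. That function is nonpositive at $1$ and positive at $\kappa$, so $g>0$.

For $0<\eta<g$, define

$$
k=\Bigl\lceil\frac{\log(N/\mathcal R)}{\kappa(g-\eta)}\Bigr\rceil,\qquad
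\mathcal A=\{L=k,\ |\log W-kg|\le k\eta\}.
$$

On $\mathcal A$, the law of the records is $\frac{1-\mathcal R}{\mathcal R}W^{-\kappa}\tilde P^{\otimes k}$. Consequently

$$
P(\mathcal A)\le\mathcal R^{-1}e^{-\kappa k(g-\eta)}\le1/N.
$$

The law of large numbers under $\tilde P$ gives

$$
E[W;\mathcal A]\ge(1-o(1))\,\frac{1-\mathcal R}{\mathcal R}\,e^{-(\kappa-1)k(g+\eta)} .
$$

Apply Lemma 3 and let $\eta\downarrow0$. The minimax error is at least $N^{1/\kappa-1-o(1)}\ge N^{1/\kappa'-1-o(1)}$. Finally, let $\kappa'\downarrow\kappa^*$. ∎

### A.5 Displacement

We use three facts about a Poisson process $\Xi$ with finite intensity $\mu$ [18].

- **Mecke's formula.** If either side converges absolutely, then $E\sum_{\xi\in\Xi}f(\xi,\Xi\setminus\xi)=\int Ef(\xi,\Xi)\,\mu(d\xi)$.
- **Product formula.** For $f\in L^1(\mu)$, we have $E\prod_{\xi\in\Xi}(1+f(\xi))=\exp\int f\,d\mu$.
- **Poincaré inequality.** For square-integrable $\Phi$, we have $\operatorname{Var}\Phi(\Xi)\le\int E\bigl(\Phi(\Xi\cup\xi)-\Phi(\Xi)\bigr)^2\mu(d\xi)$.

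**Proof of Theorem 5.** Given the corpus and the request, the report has mean $\Psi_q=\sum_ta_ty_q(\xi_{(t)})$. The first two facts give

$$
E\hat U=E_q\int y_q(\xi)\,W(\xi)\exp\Bigl(-\int_{\{s_q>s_q(\xi)\}}W\,d\mu\Bigr)\mu(d\xi)=U(W\mu).
$$

Absolute convergence holds because $W\in L^1(\mu)$ and $|1-W|\le1+W$.

Theorem 1, applied to histories cut at today's date, shows that $W\mu$ is the restriction of $\mu'$ to reachable histories. Deleting the other histories from the candidate's corpus changes a request's yield only if one of them wins it. This proves (i).

For (ii), condition on $q$ and the scores. The weights are then independent, with $E(1-W)^2\le\gamma$ and hence $EW^2\le4$. It follows that $(Ea_t^2)^{1/2}\le2\gamma^{(t-1)/2}$. Minkowski's inequality gives $E\|a\|_1^2\le C^2$. Thus $E\operatorname{Var}(\hat U\mid\Xi)\le C^2/n$.

It remains to bound the variance of $\Phi=E_q\Psi_q$. Adding a point $\xi$ changes $\Psi_q$ by

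$$
W(\xi)\,\bigl(y_q(\xi)-\Psi_q^{<}\bigr)\prod_{\xi'\in\Xi:\ s_q(\xi')>s_q(\xi)}(1-W(\xi')),
$$

where $\Psi_q^{<}$ is $\Psi_q$ computed from the points ranked below $\xi$. The last two factors depend on disjoint parts of $\Xi$, so they are independent. The middle factor has $L^2$ norm at most $1+C$. By the product formula, the last has second moment at most $e^{-(1-\gamma)m_q(\xi)}$.

Put $\alpha(\xi)=E_qe^{-(1-\gamma)m_q(\xi)/2}\le\alpha$. The Minkowski and Poincaré inequalities give

$$
\operatorname{Var}\Phi\le(1+C)^2\int W^2\alpha(\xi)^2\,d\mu\le(1+C)^2\,\alpha\ E_q\int W^2e^{-(1-\gamma)m_q/2}\,d\mu .
$$

The conditional mean of $W^2$ given the score is at most four. Since scores have no atoms, $m_q$ maps $\mu$ to Lebesgue measure on an interval starting at zero. The last integral is therefore at most $8/(1-\gamma)$. Adding the two variance terms completes the proof. ∎

## B Worked Illustration

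Take binary responses, tiers of 200 and 2,000 views, and no lag. Production requires 20 early likes and the candidate requires 15.

A withdrawn video with $s$ likes has weight $\mathbf 1\{s<15\}$. For an escalated video with $s$ likes in total, let $K_s$ be the number of likes in a uniformly chosen 200 of its 2,000 responses. Its weight is a ratio of hypergeometric tails:

$$
w(s)=\frac{P(K_s\ge15)}{P(K_s\ge20)} .
$$

The candidate produces an unreachable record only when it escalates a video that ends with at most 19 likes. At least 15 of those likes must then fall in the first tenth of the views. For every distribution of quality, a union bound gives

$$
1-Ew\le\binom{19}{15}10^{-15}<4\times10^{-12}.
$$

Importance sampling on ordered histories, by comparison, misses every video with 15 to 19 early likes. Among videos with a like rate of 8.5%, that is close to half.

Finally, (2) gives

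$$
Ew^2\le1+\max_{s\ge20}\frac{P(K_s\ge15)^2}{P(K_s\ge20)}.
$$

For binary responses, a platform can therefore compute a worst-case variance bound before opening its logs, without relying on the conservative constants of Theorem 2.
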